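# Bayesian density regression with covariates fixed by design

Claude

*Autonomous unpublished manuscript*

*Abstract*

Dirichlet process mixtures for the joint density of a discrete response and its covariates treat the covariates as random. We determine when this is legitimate for covariates chosen by an experimenter. The covariates are bounded and are modelled by Gaussian kernels with a normal–inverse-Wishart base measure. Error is measured at the design points. The true conditional distribution is assumed continuous in the covariates, with bounded fourth moment, and approximable by mixtures of the response kernel.

For Poisson, negative binomial and fixed cut-point kernels with standard priors, and any non-adaptive design, the posterior is consistent at all such distributions if and only if one Bayes factor, computed from the covariates alone, is sub-exponential. The condition fails when a fixed fraction of the design lies on a hyperplane. For a balanced factorial design with $n$ runs and $p$ factors at $m$ levels, it holds when $n\le c_1m^3$ and fails when $n\ge c_2m^3$. For binary responses on the same designs, consistency is lost when $m^3\ll n\ll m^{2p+1}$ and returns when $n\gg m^{2p+1}$. Finally, a vanishing lower bound $\sigma_n$ on the kernel standard deviations makes the count models consistent under every design, including response-adaptive ones, exactly when $n\sigma_n^{p+2}\to\infty$.

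## 1 Introduction

We study the estimation of the conditional probability mass function (pmf) $f(y|x)$ of a discrete response when the covariates $x$ are set by design. A popular route to $f(y|x)$, due to Müller, Erkanli & West (1996), is to fit a Dirichlet process mixture model (DPMM) to the pair $(y,x)$ and then condition on $x$. Versions for discrete responses include those of Shahbaba & Neal (2009), Taddy & Kottas (2010), Hannah, Blei & Powell (2011) and Papageorgiou (2019). Many related models obtain the response by thresholding a latent Gaussian variable at fixed cut-points (Kottas, Müller & Quintana 2005; Canale & Dunson 2015).

The joint approach assigns a likelihood to the covariates even when they were never sampled. Papageorgiou (2019) noted that fixed cut-point models had not been extended to covariates that are fixed by design, and introduced such covariates through modelled cut-points instead. The survey of Wade, Inácio & Petrone (2023) also warns that the joint approach can be problematic for fixed covariates. On the other hand, the covariate likelihood can be read simply as a device for building a covariate-dependent prior (Park & Dunson 2010; Müller, Quintana & Rosner 2011), which suggests that it is harmless.

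The available theory does not decide between these views. The consistency results of Hannah et al. (2011), Norets & Pelenis (2012), Canale & Dunson (2015) and Papageorgiou (2019) assume independent draws from a true joint density, as do those of Wu & Ghosal (2008) and Canale & De Blasi (2017) for Gaussian mixtures. A design has no such density. Norets & Pati (2017) obtain rates for models that give the covariates no likelihood. Wade et al. (2014) explain how the covariates can create too many clusters in finite samples, but do not characterise consistency.

This paper gives a necessary and sufficient condition on the design. Consider the marginal likelihood of the covariates alone, and double the scale hyperparameters of the base measure. For the standard count kernels and non-adaptive designs, the joint model is consistent exactly when this changes the log marginal likelihood by $o(n)$. To our knowledge, no characterisation of this kind was previously available. We use it to locate the threshold for factorial designs and to find priors that are valid for all designs.

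The mechanism is as follows. A design with many points on common hyperplanes rewards thin Gaussian components, and thin components have small prior probability. If their total log prior cost is of order $n$, then splitting them to describe the response also has a cost of order $n$. That cost competes with the likelihood of the responses however large the sample is.

Several ingredients of the proofs are borrowed. The testing argument follows Schwartz (1965) and its fixed-design form in Amewou-Atisso et al. (2003). We reduce the posterior to a penalised likelihood of the kind studied by Chen & Tan (2009). Rajkowski (2019) used a related reduction for the most probable partition. The proof of necessity uses Maurey's random thinning (Pisier 1981), and lower bounds on kernel widths go back to the sieves of Geman & Hwang (1982).

Section 2 describes the model and Section 3 states the characterisation. Section 4 applies it to particular designs and Section 5 gives the modified priors. A discussion follows in Section 6. All proofs are in Appendices I–III.

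## 2 Methodology

### 2.1 Model specification

Let the response take values in the non-negative integers or in $\{0,1\}$, and let the covariates lie in $\mathcal X=[0,1]^p$. The pairs $(Y_i,x_i)$, $i=1,\dots,n$, are analysed as though they were independent draws from
$$
f_P(y,x)=\int K(y|x;\beta)\,\mathrm N(x;\mu,\Sigma)\,dP(\beta,\mu,\Sigma).
$$
Inference concerns $f_P(y|x)=f_P(y,x)/f_P(x)$.

*Count data:* By a *count kernel* we mean one of the following three choices of $K$.

1. The Poisson pmf with mean $\exp(b_0+b^\top x)$.
2. The negative binomial pmf with the same mean and shape $\xi>0$.
3. The fixed cut-point kernel, with $\Pr(Y\le y|x)=\Phi\{(y-b_0-b^\top x)/v\}$ for $y=0,1,\dots$.

*Binary data:* By a *binary kernel* we mean a probit or logistic regression with predictor $b_0+b^\top x$.

In every case the slope $b$ may be free, or it may be fixed at zero to give a product kernel.

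### 2.2 Prior specification

The mixing distribution $P=\sum_h\pi_h\delta_{(\beta_h,\mu_h,\Sigma_h)}$ is a Dirichlet process (Ferguson 1973) with fixed concentration $\alpha$ and base measure $G_\beta\times G$. Write $\theta=(\mu,\Sigma)$ and $\Omega=\Sigma^{-1}$. The measure $G$ is normal–inverse-Wishart, with density in $(\mu,\Omega)$ proportional to $|\Omega|^{(\eta-p)/2}e^{-T(\theta)}$, where
$$
T(\theta)=\tfrac12\operatorname{tr}(\Psi\Omega)+\tfrac12\kappa(\mu-\mu_0)^\top\Omega(\mu-\mu_0).
$$
Here $\Psi$ is positive definite, $\kappa>0$ and $\eta>p-1$. We call $T(\theta)$ the *cost* of $\theta$.

We also allow $G$ to be conditioned on $\Sigma\succeq\sigma^2I$ for a *floor* $\sigma=\sigma_n\in[0,1]$. The usual prior has $\sigma=0$.

The following conditions are assumed throughout.

**K1:** The parameter $\beta$ ranges over an open Euclidean set on which $G_\beta$ has full support. The kernel is positive and continuous in $(x,\beta)$. For each compact $B$ there is a $C_B$ such that $-\log K(y|x;\beta)\le C_B(1+y^2)$ for $x\in\mathcal X$ and $\beta\in B$.

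**K2:** There are sets $\mathcal B_n$ with $G_\beta(\mathcal B_n^c)\le e^{-n}$ such that, for each $y$ and $\epsilon>0$, the functions $K(y|\cdot\,;\beta)$, $\beta\in\mathcal B_n$, are covered by $n^{O(1)}$ balls of radius $\epsilon$ in the supremum norm.

The kernels of Section 2.1 satisfy K1 under any prior with full support. For fixed $y$ they are Lipschitz in $(b_0,b)$, in $(b_0,b,\log\xi)$ or in $(b_0,b,1)/v$, as appropriate. Hence K2 holds when this vector has exponential tails, as it does under normal priors for the coefficients, a gamma prior for $\xi$, and the conjugate prior for $(b_0,b,v)$.

In particular, the framework contains the conjugate Gaussian DPMM for a latent response and the covariates, thresholded at fixed cut-points. Under that prior the regression parameters are independent of $\theta$.

## 3 Consistency

A *design* is a rule, possibly depending on $n$, that chooses each $x_i\in\mathcal X$ from the earlier observations and external randomisation. It is *non-adaptive* if it does not use the responses. Given $x_i$ and the past, $Y_i$ has pmf $f_0(\cdot|x_i)$. We call $f_0$ *admissible* if it satisfies the following two conditions.

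**C1:** For each $x$, the pmf $f_0(\cdot|x)$ is an $\ell_1$ limit of finite mixtures of the pmfs $K(\cdot|x;\beta)$.

**C2:** Each $f_0(y|\cdot)$ is continuous, and $\sup_x\sum_yy^4f_0(y|x)<\infty$.

Condition C1 is a pointwise form of the mixture condition of Papageorgiou (2019). It holds automatically for the fixed cut-point and binary kernels.

Distance is measured by
$$
d_n(f,f')=\frac1n\sum_{i=1}^n\sum_y|f(y|x_i)-f'(y|x_i)|.
$$
The posterior $\Pi_n$ is *consistent at* $f_0$ if $\Pi_n\{d_n(f_P,f_0)>\epsilon\}\to0$ in probability for every $\epsilon>0$.

Let $M_\lambda(x)=\mathrm E\prod_if_P(x_i)$ be the marginal likelihood of the covariates when $(\Psi,\kappa)$ is replaced by $(\lambda\Psi,\lambda\kappa)$. Put $\mathrm{BF}_n=M_1(x)/M_2(x)$. The condition on the design is
$$
n^{-1}\log \mathrm{BF}_n\to0\quad\text{in probability}. \tag{D}
$$

**Theorem 1.** *Assume K1 and K2, and let $\sigma_n\to0$. The case $\sigma_n=0$ is included.*

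*(a) For every design, every admissible $f_0$ and every $\epsilon>0$, there is a $\zeta>0$ such that*
$$
\mathbf 1(\log \mathrm{BF}_n\le\zeta n)\;\Pi_n\{d_n(f_P,f_0)>\epsilon\}\to0\quad\text{in probability}.
$$
*In particular, (D) implies consistency at $f_0$.*

*(b) For a count kernel and a non-adaptive design, the posterior is consistent at every admissible $f_0$ if and only if (D) holds. Consistency at the admissible pmfs that do not depend on $x$ already implies (D).*

The Bayes factor involves neither the responses nor the response kernel. For a non-adaptive design it is determined before the experiment is run. A design that fails for one of the three count kernels fails for all three.

## 4 Application to designs

A *balanced factorial design* uses each point of the grid $\{(k-\frac12)/m:k=1,\dots,m\}^p$ exactly $n/m^p$ times. Limits are taken along any sequence of such designs with $n\to\infty$.

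**Theorem 2.** *Let $\sigma=0$.*

*(a) Condition (D) holds for independent draws from a bounded density on $\mathcal X$.*

*(b) It fails for every deterministic design that, for infinitely many $n$, has at least a fixed positive fraction of its points on one hyperplane.*

*(c) There are constants $0<c_1<c_2$, depending only on $p$ and $G$, such that balanced factorial designs satisfy (D) if $n\le c_1m^3$ and violate it if $n\ge c_2m^3$.*

*(d) In case (b), and in case (c) when $n/m^3\to\infty$, the model with the Poisson kernel is inconsistent at every admissible $f_0$ for which all the Poisson mixing distributions are atomless. This includes every negative binomial regression.*

By part (b), a control arm at dose zero is enough to violate (D), however the other doses are chosen. By part (c), unreplicated grids satisfy (D) for $p\le2$ and violate it for $p\ge4$. This is so although their empirical distributions converge to the uniform distribution in every dimension.

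A binary pmf needs only one kernel at each covariate value, so (D) is no longer necessary. Factorial designs then show three regimes.

**Theorem 3.** *Consider a binary kernel satisfying K1 and K2, $\sigma=0$, and balanced factorial designs.*

*(a) If $n\le c_1m^3$, or if $n/m^{2p+1}\to\infty$, the posterior is consistent at every continuous $f_0$.*

*(b) Let $n/m^3\to\infty$ and $n/m^{2p+1}\to0$. Suppose that $f_0(1|\cdot)$ is continuous, is not identically zero, and vanishes near the boundary of $\mathcal X$. Then the posterior is inconsistent at $f_0$ and at all continuous pmfs sufficiently close to it in the supremum norm.*

Thus, with two factors, increasing the replication first destroys consistency and later restores it.

## 5 Priors that are valid for every design

**Theorem 4.** *Assume K1 and K2.*

*(a) If $\sigma_n\to0$ and $n\sigma_n^{p+2}\to\infty$, the posterior is consistent at every admissible $f_0$ under every design, adaptive or not.*

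*(b) For a count kernel, if $\sigma_n\to0$ and $\liminf n\sigma_n^{p+2}<\infty$, consistency fails for some deterministic design and some admissible $f_0$.*

*(c) Let $\sigma=1/k$, where $k=1,2,\dots$ has prior probability proportional to $\exp(-k^\gamma)$ with $\gamma>p+2$. This prior does not depend on $n$, and its posterior is consistent at every admissible $f_0$ under every design.*

## 6 Discussion

For the models considered here, whether designed covariates may be treated as random is decided by the design and the base measure. With the floor of Theorem 4, fixed cut-point models accommodate such covariates without any change to the kernel.

The results have several limits. They give no rates and say nothing about prediction away from the design points. They concern covariates that enter the Gaussian kernel directly, and not those given a discrete kernel. The hyperparameters $\alpha$, $\Psi$ and $\kappa$ are fixed, and the Wishart prior on restricted covariance matrices used by Papageorgiou (2019) is not covered. For binary responses on general designs we have a sufficient condition only.

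## 7 Appendix I

This appendix reduces the posterior to a penalised likelihood. Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line. They, and all order terms, are uniform in the data and in the floor.

A *finite mixture* $Q$ is a list of $|Q|$ components $(\pi_h,\beta_h,\theta_h)$ that respect the floor, with positive weights summing to at most one. The $\beta_h$ are omitted when only the covariates matter. Write $N_h(x)=\mathrm N(x;\mu_h,\Sigma_h)$ and
$$
\ell(Q)=\sum_i\log f_Q(x_i),\qquad T(Q)=\sum_hT(\theta_h),\qquad L(Q)=\ell(Q)-T(Q),
$$
$$
V(\lambda)=\sup_Q\{\ell(Q)-\lambda T(Q)\},\qquad \Delta(\lambda)=\{V(1)-V(\lambda)\}/n .
$$
We have $T(\theta)\ge c\|\Omega\|$ always, and $T(\theta)\le C\|\Omega\|$ when $\mu$ is bounded.

Let $r_{ih}=\pi_hN_h(x_i)/f_Q(x_i)$ be the *responsibilities*, and let $D_{ih}=(x_i-\mu_h)^\top\Omega_h(x_i-\mu_h)$. For positive $z_{ih}$, Jensen's inequality gives
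$$
\sum_i\log\sum_h\pi_hN_h(x_i)z_{ih}\ \ge\ \ell(Q)+\sum_{i,h}r_{ih}\log z_{ih}. \tag{1}
$$

**Lemma 1.** *Fix $\lambda>0$ and $t\ge0$.*

*(i) We have $-Cn\le V(\lambda)\le Cn\log n$, and $0\le V(\lambda)-V(\lambda')\le\frac12np\log(\lambda'/\lambda)$ for $\lambda'\ge\lambda$. Also, $\Delta(\lambda)\le(\lambda-1)\Delta(2)$ for $\lambda\ge2$.*

*(ii) If $\ell(Q)-\lambda T(Q)\ge V(\lambda)-tn$, then $\lambda T(Q)+\sum r_{ih}D_{ih}\le(4t+2p)n$. Moreover, $f_Q(x_i)\ge n^{-1/2}$ for all but $O(n/\log n)$ indices $i$.*

*(iii) There is a $Q$ with $\ell(Q)-\lambda T(Q)\ge V(\lambda)-o(n)$, with $|Q|=O(n/\log^2n)$, and with all means in the convex hull $\mathcal D$ of $\mathcal X\cup\{\mu_0\}$.*

*Proof.* (i) The lower bound on $V(\lambda)$ comes from the single component $\mathrm N(0,I)$, and the upper bound from $f_Q\le CT(Q)^{p/2}$. Dividing all covariances by $s\le1$ multiplies the cost by $s$ and each density by at least $s^{p/2}$. This gives the second claim. The third follows from the convexity of $V$.

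(ii) Double all covariances. By (1), this increases $\ell-\lambda T$ by at least
$$
\tfrac14\sum r_{ih}D_{ih}+\tfrac12\lambda T(Q)-\tfrac12np\log2,
$$
and the increase cannot exceed $tn$. Next, suppose that $f_Q(x_i)<n^{-1/2}$ for $k$ indices. Averaging $Q$ with $\mathrm N(0,I)$ increases $\ell-\lambda T$ by at least $\frac12k\log n-Cn$, so $k=O(n/\log n)$.

(iii) Start from a $Q$ within $1$ of the supremum. Replace each $\mu_h$ by
$$
\frac{\sum_ir_{ih}x_i+\lambda\kappa\mu_0}{\sum_ir_{ih}+\lambda\kappa}\in\mathcal D .
$$
By (1), this does not decrease $\ell-\lambda T$. By (ii), only $O(n/\log^2n)$ components have $\|\Omega_h\|>\log^2n$. We leave those unchanged.

In the other components, replace $\Omega_h$ by $(1-\tau)\Omega_h+\tau I$, where $\tau=1/\log n$. This respects the floor and multiplies $N_h$ by at least $e^{-C\tau}$ on $\mathcal X$. The new parameters $(\mu,\Omega)$ lie in a convex set whose diameter is polylogarithmic in $n$, and on which $\log\mathrm N(x;\cdot)$ has a polylogarithmic Lipschitz constant. Round them to a net of polylogarithmic size, losing a further factor $e^{-\tau}$, and merge equal components. The merged components have total cost $o(n)$. ∎

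Let $M(y,x)=\mathrm E\prod_if_P(y_i,x_i)$, and write $K_B(y|x)=\inf_{\beta\in B}K(y|x;\beta)$.

**Lemma 2.** *Let $Q$ have $k\le n$ components, with bounded means and $\|\Omega_h\|\le Cn$. For any closed balls $B_1,\dots,B_k$ of values of $\beta$,*
$$
M(y,x)\ge n^{-Ck}e^{-T(Q)}\prod_hG_\beta(B_h)\prod_i\sum_h\pi_hK_{B_h}(y_i|x_i)N_h(x_i).
$$
*Similarly, $M_1(x)\ge n^{-Ck}e^{L(Q)}$.*

*Proof.* Let $U_h$ consist of the $\theta$ with $|\mu-\mu_h|\le n^{-2}$ and $\Omega=(1-1/n)\Omega_h+W/n$, where $I/2\preceq W\preceq I$. These parameters respect the floor. On $U_h$ we have $T(\theta)\le T(\theta_h)+C$ and $\mathrm N(x;\theta)\ge e^{-C/n}N_h(x)$ for $x\in\mathcal X$. The volume of $U_h$, and the factor $|\Omega|^{(\eta-p)/2}$ on it, are at least $n^{-C}$. Hence $G(U_h)\ge n^{-C}e^{-T(\theta_h)}$.

Give each atom of $P$ an independent uniform mark, which leaves the model unchanged. The sets $E_h=B_h\times U_h\times((h-1)/k,h/k]$ are disjoint and have base measure $g_h=G_\beta(B_h)G(U_h)/k$. Also,
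$$
f_P(y,x)\ge e^{-C/n}\sum_hP(E_h)K_{B_h}(y|x)N_h(x).
$$
For non-negative integers $n_h$ summing to $n$, the Dirichlet moments, written with rising factorials, satisfy
$$
\mathrm E\prod_hP(E_h)^{n_h}=\frac{\prod_h(\alpha g_h)_{n_h}}{(\alpha)_n}\ge n^{-Ck}\,\frac{\prod_hg_h\,n_h!}{n!}\ge n^{-Ck}\prod_hg_h\pi_h^{n_h}.
$$
The last step holds because a multinomial probability is at most one. Expanding the product over $i$ proves the first claim. Omitting the responses proves the second. ∎

For an upper bound, introduce the usual allocation variables, and let $H$ be the set of occupied components of $P$. Let $Q_H$ consist of these components, with weights
$$
\max(\pi_h,n^{-p-2})/(1+n^{-p-1}).
$$

**Lemma 3.** *There is a measure $\Lambda$ on mixtures with at most $n$ components, not depending on the data and of total mass at most $e^{o(n)}$, such that for every measurable set $\mathcal A$,*
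$$
M(y,x)e^{-V(1)}\,\Pi_n(Q_H\in\mathcal A)\le\int_{\mathcal A}n^{-|Q|/3}e^{-\{V(1)-L(Q)\}/2}\prod_if_Q(y_i|x_i)\,d\Lambda(Q). \tag{2}
$$
*Under $\Lambda$, given the other parameters, the $\beta_h$ are independent draws from $G_\beta$. Moreover, for fixed $t$, the posterior expectation of*
$$
d_n(f_P,f_{Q_H})\,\mathbf 1\{L(Q_H)\ge V(1)-tn\} \tag{3}
$$
*is $o(1)$.*

*Proof.* Put $N=n^{p+2}$ and $\tau=1/\log n$. An allocation with occupied set $H$ uses every $h\in H$ at least once. The sum of the complete-data likelihoods over such allocations is therefore at most
$$
e\prod_{h\in H}\min(1,N\pi_h)\prod_if_{Q_H}(y_i,x_i),
$$
where we used $(1+n/N)^n\le e$. By Lemma 1(i),
$$
\ell-(1-\tau)T=(1-2\tau)L+2\tau(\ell-T/2)\le V(1)-\tfrac12\{V(1)-L\}+\tau np .
$$
Hence (2) holds with
$$
\Lambda(\mathcal A)=e^{1+\tau np}\;\mathrm E\sum_{1\le|H|\le n}\mathbf 1(Q_H\in\mathcal A)\prod_{h\in H}n^{1/3}\min(1,N\pi_h)\,e^{(1-\tau)T(\theta_h)},
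$$
where the expectation is under the prior.

To bound the total mass, rescale $\Omega$ to obtain $\int e^{(1-\tau)T}dG\le C\tau^{-p(\eta+1)/2}$. The atoms are independent of the weights, and $\min(1,u)\le2(1-e^{-u})$. The expectation is thus at most
$$
\mathrm E\prod_h\{1+\sqrt n\,(1-e^{-N\pi_h})\}=\mathrm E(1+\sqrt n)^{J},
$$
where $J$ is the number of components occupied by $S\sim\text{Poisson}(N)$ draws from $P$. Given $S$, the variable $J$ is a sum of independent Bernoulli variables with means $\alpha/(\alpha+j-1)$, $j\le S$. The last display is therefore at most $\mathrm E(S+2)^{C\sqrt n}\le\exp(C\sqrt n\log n)$, because $\mathrm ES^k\le(N+k)^k$.

For (3), note that the unoccupied part of $f_P(x)$ has posterior mean
$$
\frac{\alpha}{\alpha+n}\int\mathrm N(x;\theta)\,dG\le C/n .
$$
If $L(Q_H)\ge V(1)-tn$, Lemma 1(ii) gives $N_h\le Cn^{p/2}$ for $h\in H$. Raising the weights then adds at most $C/n$ to the density. The same lemma gives $f_{Q_H}(x_i)\ge n^{-1/2}$ for all but $o(n)$ indices. At those indices the two conditional pmfs differ in $\ell_1$ by $O(n^{-1/2})$ in posterior mean. ∎

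Apply Lemma 3 without responses, and Lemma 2 to the mixture of Lemma 1(iii). This gives $\log M_1(x)=V(1)+o(n)$. Doubling $(\Psi,\kappa)$ doubles $T$, so likewise $\log M_2(x)=V(2)+o(n)$. Consequently
$$
n^{-1}\log\mathrm{BF}_n=\Delta(2)+o(1). \tag{4}
$$
By Lemma 1(i), condition (D) holds if and only if $\Delta(\lambda)\to0$ in probability for every fixed $\lambda\ge2$.

## 8 Appendix II

Here we prove Theorem 1. Let $f_0$ be admissible and put
$$
Z=M(Y,x)\,e^{-V(1)}\Big/\prod_if_0(Y_i|x_i).
$$
Let $\Pr_Q$ be the law of the data when the same design rule is run with responses drawn from $f_Q(\cdot|x)$. For any event $E$,
$$
\mathrm E\Big[\mathbf 1_E\prod_i\frac{f_Q(Y_i|x_i)}{f_0(Y_i|x_i)}\Big]\le\Pr\nolimits_Q(E). \tag{5}
$$
Since $\Lambda$ does not depend on the data, (2) and (5) give, for adaptive designs as well,
$$
\mathrm E\big[Z\,\Pi_n\{L(Q_H)<V(1)-tn\}\big]\le e^{-tn/2+o(n)}. \tag{6}
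$$

**Lemma 4.** *For every $\epsilon>0$ there are a $c_0>0$ and events $E_n$ with probability tending to one, neither depending on the floor, such that*
$$
\mathrm E\big[\mathbf 1_{E_n}Z\,\Pi_n\{d_n(f_{Q_H},f_0)>\epsilon\ \text{ or }\ L(Q_H)<V(1)-n\}\big]\le e^{-c_0n}.
$$

*Proof.* By C2 there are $y_0$ and $\zeta>0$ such that $d_n(f_Q,f_0)>\epsilon$ implies
$$
\sum_i\{f_Q(y|x_i)-f_0(y|x_i)\}^2\ge4\zeta n\quad\text{for some }y\le y_0. \tag{7}
$$
For a small $t>0$, let $\mathcal Q$ consist of the $Q$ with $|Q|\le tn/\log n$, $T(Q)\le(4+2p)n$ and all $\beta_h\in\mathcal B_n$. By (2), (5), (6), Lemma 1(ii) and K2, the mixtures that lie outside $\mathcal Q$ or have $L(Q)<V(1)-n$ contribute an exponentially small amount.

For $Q\in\mathcal Q$, the function $\log\{\pi_hN_h(x)\}$ is a quadratic whose non-constant coefficients are $O(n)$, because $\|\Omega\|+|\Omega\mu|\le CT(\theta)$. Subtracting the largest constant term from all of these quadratics leaves $f_Q(y|x)$ unchanged. Raising the constants below $-Cn$ to $-Cn$ changes it by an exponentially small amount when $C$ is large. Now round all coefficients and use K2. For each $y\le y_0$, we obtain a cover of $\{f_Q(y|\cdot):Q\in\mathcal Q\}$, of radius $\zeta$ in the supremum norm, by at most $e^{Ctn}$ functions $g$ with values in $[0,1]$. Here $C$ does not depend on $t$.

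Let $E_n$ be the event that, for all these $y$ and $g$,
$$
\sum_i\{\mathbf 1(Y_i=y)-f_0(y|x_i)\}\{g(x_i)-f_0(y|x_i)\}\le\zeta n .
$$
By the Azuma–Hoeffding inequality, $\Pr(E_n)\to1$ if $t$ is small. If $E_n$ and (7) hold, and $g$ covers $f_Q(y|\cdot)$, then
$$
\sum_i\{\mathbf 1(Y_i=y)-f_Q(y|x_i)\}\{g(x_i)-f_0(y|x_i)\}\le-2\zeta n .
$$
Under $\Pr_Q$ this sum is a martingale, so the event has probability at most $(y_0+1)e^{-2\zeta^2n}$. Now apply (2) and (5). ∎

By Lemma 4, Markov's inequality and (3),
$$
\mathbf 1(Z\ge e^{-c_0n/2})\,\Pi_n\{d_n(f_P,f_0)>2\epsilon\}\to0\quad\text{in probability}. \tag{8}
$$
It remains to bound $Z$ from below.

**Lemma 5.** *For every $\epsilon\in(0,1/2)$ there are $\lambda\ge2$, $\delta>0$ and events with probability tending to one on which, for every floor $\sigma\le\delta$,*
$$
\Delta(\lambda)\le\epsilon\quad\text{implies}\quad\log Z\ge-C\epsilon n .
$$
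*The constant $C$ does not depend on $\epsilon$.*

*Proof.* We split the components of a near-optimal mixture, first in the covariates and then in the response.

*Step 1: local approximations of the response.* Fix a closed ball $B_0$. By K1, C2 and Chebyshev's inequality for martingales, there is a $y_0$ such that, with probability tending to one,
$$
\sum_{i:Y_i>y_0}-\log\{\epsilon K_{B_0}(Y_i|x_i)\}\le\epsilon n. \tag{9}
$$
Let $A$ bound $-\log\{\epsilon K_{B_0}(y|x)\}$ for $y\le y_0$. By C1 and continuity, every point of $\mathcal X$ has a neighbourhood on which some function
$$
g=\epsilon K_{B_0}+\sum_l\rho_lK_{B_l},\qquad\sum_l\rho_l=1-\epsilon,
$$
satisfies $g(y|x)\ge(1-\epsilon)f_0(y|x)$ for $y\le y_0$. The sum is finite, the $B_l$ are closed balls, and the first term absorbs the approximation error.

By compactness, finitely many such functions suffice, each with at most $J_1$ terms. There is then a $\varrho>0$ such that, for every $\nu\in\mathbb R^p$, one of them, denoted by $g_\nu$, satisfies the inequality at all $x\in\mathcal X$ with $|x-\nu|\le\varrho$.

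*Step 2: splitting a Gaussian.* Let $\mu\in\mathcal D$. Let $\Sigma^\circ$ be $\Sigma$ with its eigenvalues capped at $\delta^2$, and let $F$ be the span of the affected eigenvectors. Then $\mathrm N(\mu,\Sigma)$ is a mixture of the laws $\mathrm N(\mu+u,\Sigma^\circ)$, $u\in F$.

Project $u$ onto the ball of radius $\operatorname{diam}\mathcal D$ in $F$. This cannot decrease the density on $\mathcal X$, because $\Sigma^\circ$ is isotropic on $F$. Then round $u$ to an $\epsilon\delta$-net of the ball and use
$$
|z-u'|^2\le(1+\epsilon)|z-u|^2+(1+1/\epsilon)|u-u'|^2 .
$$
We obtain probability weights $w_j$ and bounded means $\nu_j$ such that
$$
\mathrm N(x;\mu,\Sigma)\le e^{C\epsilon}\sum_{j\le J_2}w_j\,\mathrm N\{x;\nu_j,(1+\epsilon)\Sigma^\circ\},\qquad x\in\mathcal X. \tag{10}
$$
Here $J_2$ depends on $\epsilon$ and $\delta$, but not on $(\mu,\Sigma)$. The new components respect any floor $\sigma\le\delta$.

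*Step 3: the cost of splitting.* Take $Q$ from Lemma 1(iii) at $\lambda$, and split its components by (10) to obtain $Q'$. Then $T(Q')\le CJ_2T(Q)+o(n)$. Choose $\lambda\ge CJ_1J_2$. If $\Delta(\lambda)\le\epsilon$, it follows that
$$
\ell(Q')-J_1T(Q')\ge V(\lambda)-C\epsilon n\ge V(1)-C\epsilon n. \tag{11}
$$
Let $\nu_h$ and $r_{ih}$ now be the means and responsibilities of $Q'$. Lemma 1(ii), with $\lambda=1$, gives $\sum r_{ih}|x_i-\nu_h|^2\le C\delta^2n$, where $C$ does not depend on $\delta$. We take $\delta$ so small that $CA\delta^2/\varrho^2\le\epsilon$. This choice is made before $J_2$ and $\lambda$. The pairs with $|x_i-\nu_h|>\varrho$ then have total responsibility at most $\epsilon n/A$.

Split component $h$ of $Q'$ according to the terms of $g_{\nu_h}$. Lemma 2 and (1) give
$$
\log M(Y,x)\ge\ell(Q')-J_1T(Q')+\sum_{i,h}r_{ih}\log g_{\nu_h}(Y_i|x_i)-o(n).
$$
By Step 1, (9) and the choice of $\delta$, the sum is at least $\sum_i\log f_0(Y_i|x_i)-4\epsilon n$. Together with (11), this proves the lemma. ∎

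*Proof of Theorem 1(a).* Apply Lemma 5 with its $\epsilon$ so small that $C\epsilon\le c_0/2$. By (4) and Lemma 1(i), $\log\mathrm{BF}_n\le\zeta n$ implies $\Delta(\lambda)\le\epsilon$ when $\zeta$ is small and $n$ is large. The result follows from (8). ∎

For the converse, call $f_0$ *$\epsilon$-diffuse* if there is a $\zeta>0$ such that, for every $x$, each finite mixture of the pmfs $K(\cdot|x;\beta)$ within $\ell_1$ distance $\zeta$ of $f_0(\cdot|x)$ has all its weights at most $\epsilon$. Write KL for the Kullback–Leibler divergence.

**Lemma 6.** *Suppose that the posterior is consistent at an admissible, $\epsilon$-diffuse $f_0$. Fix $\beta^*$, and put*
$$
I_0=\sup_x\mathrm{KL}\{f_0(\cdot|x),K(\cdot|x;\beta^*)\},\qquad s=\epsilon^{1/(p+4)}.
$$
*If $1\le\lambda\le1/(2s)$, then $\Pr\{\Delta(\lambda)>2I_0+Cs\}\to0$, where $C$ depends only on $p$.*

*Proof.* Apply Lemma 2 to the mixture of Lemma 1(iii) for $V(1)$, with every $B_h$ equal to one small ball $B$ around $\beta^*$. By K1 and C2, $B$ can be chosen so that $\sup_x\sum_yf_0\log(f_0/K_B)\le I_0+\epsilon/2$. The log ratios have bounded variance, so $\log Z\ge-(I_0+\epsilon)n$ with probability tending to one.

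By (6), (3) and consistency, with probability tending to one there is a $Q$ with
$$
L(Q)\ge V(1)-(2I_0+4\epsilon)n,\qquad d_n(f_Q,f_0)\le\epsilon\zeta .
$$
Since $f_0$ is $\epsilon$-diffuse, $\max_hr_{ih}\le\epsilon$ for all but $\epsilon n$ indices $i$.

We now thin $Q$ at random. Keep each component independently with probability $s$, and give it weight $\pi_h/s$ if it is kept. Add, for every $h$, the component $(\mu_h,\Sigma_h/s)$ with weight $s\pi_h$. Divide by the total weight $W$ to obtain $Q^*$. With expectations taken over the thinning,
$$
\mathrm E\log W\le s,\qquad\lambda\,\mathrm ET(Q^*)=2s\lambda T(Q)\le T(Q).
$$
Further, $Wf_{Q^*}(x_i)/f_Q(x_i)\ge X_i+a$, where $a=s^{1+p/2}$ and $X_i\ge0$ has mean one and variance at most $\max_hr_{ih}/s$. Taylor's theorem gives
$$
\mathrm E\log(X_i+a)\ge-\operatorname{var}(X_i)/(2a^2),
$$
which is at least $-s$ when $\max_hr_{ih}\le\epsilon$. At the other indices we use the bound $\log a$. Hence
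$$
V(\lambda)\ge\mathrm E\{\ell(Q^*)-\lambda T(Q^*)\}\ge L(Q)-Csn .\qquad∎
$$

*Proof of Theorem 1(b).* The law of a non-adaptive design does not depend on $f_0$. By Lemma 6 and (4), it is enough to find, for each small $\epsilon$, an admissible $\epsilon$-diffuse pmf that is free of $x$ and has $I_0\le\epsilon$.

*Poisson and negative binomial kernels.* Take the Poisson mixture whose rate is uniform on $[1,1+\epsilon]$. Its divergence from the Poisson pmf with mean one is at most $\epsilon^2/2$. Its divergence from a negative binomial pmf with mean one and large shape is at most $\epsilon$.

If mixed Poisson pmfs converge to this pmf, their mixing distributions converge weakly to the uniform distribution, because their Laplace transforms converge on $[0,1]$. Suppose that each contains a kernel with weight above $\epsilon$. The mixing distributions of these kernels are point masses or gamma distributions, and they are tight. A subsequence converges to a point mass or a gamma distribution that is dominated by $1/\epsilon$ times the uniform distribution. This is impossible.

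*Fixed cut-point kernel.* Take a kernel with zero slope whose probabilities are all at most $\epsilon/8$. Let $f_0$ be this kernel conditioned on a finite set of probability at least $e^{-\epsilon}\ge1/2$. Then $I_0\le\epsilon$ and $f_0\le\epsilon/4$.

Suppose that mixtures converge to $f_0$ and each contains a kernel with weight above $\epsilon$. These kernels are tight, so a subsequence converges to a pmf bounded by $f_0/\epsilon\le1/4$. The limit has finite support, and its distribution function takes at least two distinct values in $(0,1)$. Applying $\Phi^{-1}$ at two such points shows that the locations and scales of the kernels converge, with the scale tending to a positive finite limit. The limit pmf then has infinite support, which is a contradiction. ∎

## 9 Appendix III

### 9.1 Grid designs

Consider a design that uses each point of the grid of Section 4 either $\lfloor n/m^p\rfloor\ge1$ or $\lceil n/m^p\rceil$ times. Write $\log_+=\max(\log,0)$ and
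$$
\psi(t)=\max_{0\le j\le p}j\log_+(1/u_j),\qquad u_j=\max\{m\sigma,\ (m^{j+2}/t)^{1/2}\}.
$$

**Lemma 7.** *Let $1\le\lambda\le n$ and $t=n/\lambda$. Then $|V(\lambda)/n-\psi(t)|\le C$. If the design is balanced and $t\le c_1m^3$, then $V(\lambda)\le0$. The constants depend only on $p$ and the hyperparameters of $G$.*

*Proof.* For the lower bound, suppose that $u_j<1$. Place $m^j$ equally weighted components on the flats obtained by fixing the first $j$ coordinates at grid values. Give them standard deviation $u_j/m$ in these coordinates and one in the others. Then $f_Q\ge cu_j^{-j}$ on the grid and $T(Q)\le Ct$. When $\psi(t)=0$, the single component $\mathrm N(0,I)$ suffices.

For the upper bound, take any $Q$ and a non-empty set $\mathcal I$ of indices. With all sums over $i\in\mathcal I$, put
$$
n_h=\sum_ir_{ih},\qquad a_h=\frac{n_h}n,\qquad\bar D_h=\sum_i\frac{r_{ih}}{n_h}D_{ih},
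$$
$$
S_h=\sum_i\frac{r_{ih}}{n_h}\log\frac{a_hN_h(x_i)}{r_{ih}},\qquad\Gamma_h=S_h-\frac{\lambda T(\theta_h)}{n_h}.
$$
Then
$$
\sum_{i\in\mathcal I}\log f_Q(x_i)-\lambda T(Q)=n\sum_ha_h\Gamma_h+n\sum_ha_h\log(\pi_h/a_h). \tag{12}
$$
The last sum is at most one. It is at most zero if $\mathcal I$ contains all indices.

Fix $h$, and let $s_1\le\dots\le s_p$ be $m$ times the square roots of the eigenvalues of $\Sigma_h$. By Poisson summation, the average of $N_h$ over the grid is at most
$$
\sum_{z\in\mathbb Z^p}\exp(-2\pi^2m^2z^\top\Sigma_hz).
$$
This is at most $\Theta(s_1)^p$, where $\Theta(s)=\sum_{z\in\mathbb Z}e^{-2\pi^2s^2z^2}$. It is also at most $C\prod_k(1+1/s_k)$, because an ellipsoid with semi-axes $l_k$ contains at most $C\prod_k(1+l_k)$ integer points.

Jensen's inequality gives $S_h\le\log\{n^{-1}\sum_iN_h(x_i)\}$. For balanced designs, therefore,
$$
S_h\le p\log\Theta(s_1)\le C/\{s_1^2(1+s_1)\}. \tag{13}
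$$
For any grid design, we may first write $N_h(x_i)=2^{p/2}e^{-D_{ih}/4}\mathrm N(x_i;\mu_h,2\Sigma_h)$ and then apply Jensen's inequality. Together with $T(\theta)\ge c\|\Omega\|$, this gives
$$
S_h\le C-\frac{\bar D_h}4+\sum_k\log_+\frac1{s_k},\qquad\frac{\lambda T(\theta_h)}{n_h}\ge\frac{cm^2}{ta_hs_1^2}. \tag{14}
$$

By comparing volumes, the fraction of the design within distance $\varrho/m$ of a flat of codimension $k$ is at most $\frac12A_0\{(1+\varrho)/m\}^k$, for a constant $A_0\ge1$. Apply this to the flat through $\mu_h$ that is orthogonal to the first $k$ eigenvectors. Since $r_{ih}\le1$,
$$
a_h>A_0\{(1+\varrho)/m\}^k\quad\text{implies}\quad\bar D_h\ge\varrho^2/(2s_k^2). \tag{15}
$$
Let $j$ be the largest $k\in\{0,\dots,p\}$ with $a_h\le A_0(2/m)^k$, and put $q=a_hm^j\le C$. For $k>j$, (15) gives $\bar D_h\ge1/(2s_k^2)$. These terms of (14) are thus absorbed by $-\bar D_h/8$, and
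$$
\Gamma_h\le C-\frac{\bar D_h}8+\sum_{k\le j}\log_+\frac1{s_k}-\frac{c\,m^{j+2}}{t\,q\,s_1^2}. \tag{16}
$$
Maximising over $s_k\ge s_1\ge m\sigma$ gives $\Gamma_h\le\psi(t)+C$. The upper bound follows from (12).

For the last claim, take $\varrho=A(1+s_1)$, with $A$ a large constant. If $a_h>A_0(1+\varrho)/m$, then $\bar D_h\ge A^2(1+1/s_1)^2/2$ by (15), and $S_h\le0$ by (14). Otherwise $a_h\le C(1+s_1)/m$, and (13) and (14) give
$$
\Gamma_h\le\frac{C-cm^3/t}{s_1^2(1+s_1)}\le0
$$
when $t\le c_1m^3$ with $c_1$ small. Hence $V(\lambda)\le0$ by (12). ∎

### 9.2 Proof of Theorem 2

(a) Let $g$ be the covariate density. Markov's inequality gives $M_1(x)\le n\prod_ig(x_i)$ with probability tending to one, so that $V(1)\le\sum_i\log g(x_i)+o(n)$.

Finite Gaussian mixtures are dense in $L_1$. Adding a small multiple of $\mathrm N(0,I)$ bounds them below on $\mathcal X$, so for each $\epsilon$ there is a fixed $Q$ with $\mathrm{KL}(g,f_Q)\le\epsilon$. The law of large numbers gives $V(2)\ge\sum_i\log g(x_i)-2\epsilon n$ with probability tending to one. Thus (D) holds.

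(b) Rotate the coordinates so that at least $\vartheta n$ design points have first coordinate $w$. Take $Q$ from Lemma 1(iii), and let $R\ge1$. For each component, form a new one in which the first coordinate is $\mathrm N(w,\Sigma_{11}/R^2)$. Let the other coordinates be independent of the first, with their old conditional law given that the first equals $w$.

On the hyperplane, the new density is at least $R$ times the old one. The new parameters satisfy $\|\Omega'\|\le R^2\|\Omega\|$. For any design point $x$ on the hyperplane,
$$
(x-\mu')^\top\Omega'(x-\mu')\le(x-\mu)^\top\Omega(x-\mu)\le C\|\Omega\| .
$$
Hence $T(\theta')\le CR^2T(\theta)$.

Average the old and new mixtures. The result has cost at most $CR^2T(Q)$ and log-likelihood at least $\ell(Q)-n\log2+\vartheta n\log R$. Taking $CR^2=\lambda$ gives, for large $\lambda$,
$$
\limsup_n\Delta(\lambda)\ge\tfrac12\vartheta\log\lambda-C, \tag{17}
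$$
where $C$ does not depend on $\lambda$. Thus (D) fails.

(c) If $n\le c_1m^3$, then $V(1)\le0$ by Lemma 7. Also $m\to\infty$. Choose a fixed $Q$ with $\int_{\mathcal X}\log f_Q\ge-\epsilon$, as in (a). Convergence of Riemann sums gives $V(2)\ge-2\epsilon n$, so (D) holds.

If $n/\lambda\ge m^3$, the maximum defining $\psi(n/\lambda)$ is attained at some $j\ge1$ with $u_j\le1$. Hence $\psi(n)-\psi(n/\lambda)\ge\frac12\log\lambda$, and
$$
\Delta(\lambda)\ge\tfrac12\log\lambda-C. \tag{18}
$$
Take $\lambda=c_2$ so large that the right-hand side is positive.

(d) Such an $f_0$ is $\epsilon$-diffuse for every $\epsilon$. If it were not, compactness of $\mathcal X$ and C2 would give mixing distributions, each with an atom of mass above $\epsilon$, that converge weakly to an atomless one. This is impossible. Also $I_0<\infty$ by K1 and C2. By Lemma 6, consistency would imply $\limsup_n\Delta(\lambda)\le2I_0$ for every $\lambda$, contrary to (17) or (18). ∎

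### 9.3 Proof of Theorem 3

The case $n\le c_1m^3$ follows from Theorems 1(a) and 2(c). In the remaining cases $\psi=\psi(n)\to\infty$. We use the notation of Lemma 7, with $\lambda=1$.

*The structure of near-optimal mixtures.* Let $L(Q)\ge V(1)-Cn$, so that $T(Q)\le Cn$ and $\ell(Q)\ge n(\psi-C)$. Applying (12) to $\mathcal I=\{i:\log f_Q(x_i)>\psi\}$ shows that
$$
n^{-1}\sum_i|\log f_Q(x_i)-\psi|\le C. \tag{19}
$$
Now let $\mathcal I$ contain all indices. Call component $h$ *regular* if $\Gamma_h\ge\psi-A$. Since $\Gamma_h\le\psi+C$ for every $h$, (12) shows that the other components have $\sum a_h\le C/A$.

For a regular component, put $\rho=u_j/s_1$. Constants may now depend on $A$. Inequality (16) can be rearranged as
$$
\Big[\psi-j\log_+\frac1{u_j}\Big]+\frac{\bar D_h}8+\Big[\frac{c\rho^2}q-j\log_+\rho\Big]+\sum_{k\le j}\Big[\log_+\frac1{u_j}+\log_+\rho-\log_+\frac1{s_k}\Big]\le C .
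$$
Every term is bounded below, so every term is bounded above. The first gives $j\ge1$ and $u_j\to0$. The last gives $s_k\le Cu_j$ for $k\le j$, and hence $\rho\ge c$. The third gives $\rho\le C$ and then $q\ge c$. In summary,
$$
j\log(1/u_j)\ge\psi-C,\qquad\bar D_h\le C,\qquad s_j\to0,\qquad a_h\ge cm^{-j}. \tag{20}
$$
The increment of $j\log(1/u_j)$ from $j-1$ to $j$ is $\frac12\log(n/m^{2j+1})$. Thus regular components have $j=p$ in case (a), and $1\le j\le p-1$ in case (b).

*Part (a).* Take $Q$ from Lemma 1(iii). By (20), regular components satisfy $\sum_ir_{ih}|x_i-\mu_h|^2=o(n_h)$. Since $A$ is arbitrary, the pairs with $|x_i-\mu_h|>\varrho$ have total responsibility $o(n)$ for every $\varrho>0$.

For a binary response, the functions $g_\nu$ in the proof of Lemma 5 can be taken to have a single term $K_B$. Near a point $z$, use a small ball around the parameter with zero slope and success probability $(1-\epsilon)f_0(1|z)+\epsilon/2$. No component then needs to be split, and Lemma 2 and (1) give $\log Z\ge-C\epsilon n$. Consistency follows from (8).

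*Part (b): regular components extend along a lattice direction.* We claim that each regular component has a non-zero $w\in\mathbb Z^p$ with
$$
|w|\le C,\qquad w^\top\Omega_hw\le C. \tag{21}
$$
By (20), at least $cm^{p-j}$ distinct grid points have $D_{ih}\le C$. Taking differences, the ellipsoid $\mathcal E=\{z:z^\top(\Omega_h+I)z\le C\}$ contains at least $cm^{p-j}$ points of the lattice $m^{-1}\mathbb Z^p$.

Let $\omega_1\le\dots\le\omega_p$ be the successive minima of $\mathcal E$ for this lattice, and let $k$ of them be at most one. A symmetric convex body contains at most $2^{p-1}\prod_l\lfloor2/\omega_l+1\rfloor$ lattice points (Henk 2002). Hence
$$
\prod_{l\le k}\omega_l^{-1}\ge cm^{p-j}.
$$
Independent lattice vectors $z_1,\dots,z_k$ attaining these minima span a parallelepiped of volume at least $m^{-k}$, and each $z_l/\omega_l$ lies in $\mathcal E$. Comparing with the $k$ largest semi-axes of $\mathcal E$ gives
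$$
\prod_{l\le k}\omega_l^{-1}\le C\prod_{l>p-k}\min(s_l,m).
$$
If $k>p-j$, the right-hand side is at most $Cm^{p-j}s_j=o(m^{p-j})$, which is a contradiction. So $k\le p-j$, and then $\omega_1\le C/m$. The vector $w=mz_1$ satisfies (21).

*Part (b): conclusion.* For a binary response, Lemmas 1(iii) and 2 give $Z\ge e^{-Cn}$ whatever the true pmf. By (6) and (3), it is enough to show that $d_n(f_Q,f_0)$ is bounded away from zero over all $Q$ with $L(Q)\ge V(1)-Cn$. The triangle inequality then covers the pmfs close to $f_0$.

Choose $\epsilon>0$ such that $f_0(1|x)\ge2\epsilon$ on a fraction at least $4\epsilon$ of the grid. We may assume that $d_n(f_Q,f_0)<\epsilon^2$. Then $f_Q(1|x)\ge\epsilon$ on a part of this set that makes up a fraction at least $3\epsilon$ of the grid. Take $A$ large, and apply Markov's inequality to (19), to the responsibilities of the non-regular components and to $\sum r_{ih}D_{ih}$. There remain at least $\epsilon m^p$ of these grid points $x_i$ at which regular components with $D_{ih}\le C$ contribute at least $ce^\psi$ to $f_Q(1,x_i)$.

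Choose the sign of $w$ in (21) so that $K(1|x+sw;\beta_h)$ is non-decreasing in $s$. Only boundedly many vectors $w$ occur. At each of the points just found, the components sharing one of these vectors therefore contribute at least $ce^\psi$. By (21), it follows that $f_Q(1,x_i+sw)\ge ce^\psi$ for all $s\ge0$ with $x_i+sw\in\mathcal X$.

Each such ray meets at least $cm$ grid points in the boundary region where $f_0(1|\cdot)=0$. Each grid point lies on at most $Cm$ of the rays. Hence $f_Q(1,x)\ge ce^\psi$ at $cm^p$ grid points of that region. By (19), at least half of them have $f_Q(x)\le Ce^\psi$, and so $f_Q(1|x)\ge c$. Thus $d_n(f_Q,f_0)\ge c$. ∎

### 9.4 Proof of Theorem 4

(a) If $\Sigma\succeq\sigma^2I$, then $\mathrm N(\mu,\Sigma)$ is a mixture of the laws $\mathrm N(\nu,\sigma^2I)$. Project $\nu$ onto $\mathcal X$, round it to one fixed $\epsilon\sigma$-net of $\mathcal X$, and inflate the variance as in (10). After equal components are merged, any $Q$ is replaced by a $Q'$ with $f_{Q'}\ge e^{-C\epsilon}f_Q$ on $\mathcal X$ and $T(Q')\le C(\epsilon\sigma)^{-p}\sigma^{-2}$. For every choice of $x_1,\dots,x_n$, therefore,
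$$
\Delta(\lambda)\le C\epsilon+\frac{C\lambda}{\epsilon^p\,n\sigma^{p+2}}. \tag{22}
$$
Hence (D) holds, and Theorem 1(a) applies.

(b) Work along a subsequence on which $n\sigma^{p+2}$ is bounded. For $t\le n$, replacing $\sigma$ by $\max(\sigma,n^{-1/2})$ does not change $\psi(t)$, so we may assume that $n\sigma^2\ge1$. For a small fixed $\epsilon$, take a grid design with
$$
m=\big\lfloor\min\{(n\sigma^2)^{1/p},\ \epsilon/\sigma\}\big\rfloor .
$$
Then $m\sigma\le\epsilon$ and $c_\epsilon\sigma^2\le m^p/n\le\sigma^2$ for some $c_\epsilon>0$. It follows that $\psi(n)=p\log\{1/(m\sigma)\}$.

In $\psi(n/\lambda)$, each term with $j<p$ is at most $\psi(n)-\log(1/\epsilon)$. The same holds for $j=p$ once $\lambda c_\epsilon\ge\epsilon^{-2}$, since then $u_p\ge m\sigma/\epsilon$. Lemma 7 gives $\Delta(\lambda)\ge\log(1/\epsilon)-C>0$. Thus (D) fails, and Theorem 1(b) applies.

(c) Let $w_k$ be the prior weights, and let a superscript $(k)$ indicate the floor $1/k$. Lemmas 1 and 3 give $M^{(k)}(Y,x)\le e^{Cn\log n}$ for all $k$. Lemma 2 gives $M^{(1)}(Y,x)\ge e^{-Cn}$ with probability tending to one. The posterior probability of $k>k_n=(n\log^2n)^{1/\gamma}$ therefore tends to zero.

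For $k\le k_n$, put $k'=\max(k,\lceil\log n\rceil)$. Since $k_n^{p+2}=o(n)$, (22) and Lemma 5 show that, with probability tending to one, $Z^{(k')}\ge e^{-c_0n/4}$ for all such $k$. Also, $V^{(k)}(1)\le V^{(k')}(1)$ and $w_k/w_{k'}\le e^{o(n)}$. The posterior probability of $k$ is then at most
$$
\frac{w_kM^{(k)}(Y,x)}{w_{k'}M^{(k')}(Y,x)}\le e^{c_0n/4+o(n)}Z^{(k)} .
$$
Summing the bound of Lemma 4 over $k\le k_n$ and using (3) completes the proof. ∎
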